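# A short convergence proof for Bomze's ascent methods in standard quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze (2002) introduced a class of ascent methods with exact line search for maximizing a quadratic form over the standard simplex. He proved that all accumulation points are Karush/Kuhn/Tucker (KKT) points, provided the weight function defining the method is continuous. We prove this theorem in a few lines, under the same assumptions, by parametrizing the search ray with Nash's map. The proof needs no estimate of step lengths or curvature, no case distinction, and no general convergence theorem. With a small change it also covers all nondecreasing weight functions, continuous or not.

**Key words:** Standard quadratic problem, Nash map, Exact line search, KKT point

## 1. Introduction

A Standard Quadratic Problem (StQP) has the form

$$\max\{f(\mathbf{x})=\mathbf{x}^\top A\mathbf{x}:\mathbf{x}\in\Delta\},\qquad \Delta=\{\mathbf{x}\in\mathbb{R}^n:\mathbf{x}\geqslant\mathbf{o},\ \mathbf{e}^\top\mathbf{x}=1\}. \tag{1}$$

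Here $A$ is a symmetric $n\times n$ matrix with no definiteness assumption, $\mathbf{e}$ is the vector of ones, and $\mathbf{o}$ is the zero vector. Inequalities between vectors are meant coordinatewise.

Branch-and-bound procedures for (1) use local optimization to compute their bounds. For this purpose Bomze (2002) proposed a family of ascent directions depending on a weight function $\varphi$. His Theorem 3, the convergence result announced in his abstract, says that for continuous $\varphi$ the iterates can accumulate only at KKT points. We take this as the main theorem of that paper, since its other convergence theorem, on simplicial bisection, is attributed there to earlier literature.

The work in the original proof lies in keeping the step lengths away from zero. We avoid step lengths altogether. The search ray is parametrized so that *every* positive value of the parameter gives a feasible point, at every iterate. One quadratic inequality then holds along the whole sequence, and its limit gives the KKT condition.

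Section 2 defines the methods and reviews earlier arguments. The proof is in Section 3. Section 4 treats discontinuous weights and adds a short proof of Bomze's minimality result for the spectral d.c. decomposition among commuting decompositions.

## 2. The ascent methods, and traditional approaches to their convergence

### 2.1. DIRECTIONS AND LINE SEARCH

For $\mathbf{x}\in\Delta$ put

$$\mathbf{r}(\mathbf{x})=A\mathbf{x}-f(\mathbf{x})\,\mathbf{e},\qquad\text{so that}\qquad \mathbf{x}^\top\mathbf{r}(\mathbf{x})=0 .$$

The KKT conditions at $\mathbf{x}$ ask for $\boldsymbol{\lambda}\geqslant\mathbf{o}$ and $\mu\in\mathbb{R}$ with $2A\mathbf{x}+\boldsymbol{\lambda}+\mu\mathbf{e}=\mathbf{o}$ and $\mathbf{x}^\top\boldsymbol{\lambda}=0$. These two equations have the unique solution $\mu=-2f(\mathbf{x})$, $\boldsymbol{\lambda}=-2\mathbf{r}(\mathbf{x})$. This gives the familiar criterion

$$\mathbf{x}\text{ is a KKT point}\iff\mathbf{r}(\mathbf{x})\leqslant\mathbf{o}. \tag{2}$$

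A *weight function* is a map $\varphi:\mathbb{R}\to\mathbb{R}$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. It determines the search direction $\mathbf{v}(\mathbf{x})$ through

$$z_i(\mathbf{x})=\varphi\big(r_i(\mathbf{x})\big),\qquad \sigma(\mathbf{x})=\mathbf{e}^\top\mathbf{z}(\mathbf{x}),\qquad \mathbf{v}(\mathbf{x})=\mathbf{z}(\mathbf{x})-\sigma(\mathbf{x})\,\mathbf{x}. \tag{3}$$

Starting from any $\mathbf{x}_0\in\Delta$, the method performs exact line searches:

$$\mathbf{x}_{\nu+1}\ \text{ maximizes } f \text{ over }\ \Delta\cap\{\mathbf{x}_\nu+t\,\mathbf{v}(\mathbf{x}_\nu):t\geqslant0\}. \tag{4}$$

The set in (4) is compact and contains $\mathbf{x}_\nu$. Hence a maximizer exists and $f(\mathbf{x}_{\nu+1})\geqslant f(\mathbf{x}_\nu)$. If $\mathbf{v}(\mathbf{x}_\nu)=\mathbf{o}$, the sequence is constant from then on, so finite termination needs no separate treatment. This is the iteration given by (8) and (11) of Bomze (2002).

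### 2.2. EARLIER ARGUMENTS

Bomze first shows, in his Theorem 1, that at a non-KKT point $\mathbf{v}(\mathbf{x})$ is an ascent direction and steps up to $1/\sigma(\mathbf{x})$ are feasible. He then supposes that a subsequence tends to such a point and bounds its step lengths from below. There are three cases: the steps reach the boundary, the limiting curvature is negative, or the limiting curvature is zero. The last case uses upper semicontinuity of the maximal feasible step. A further estimate turns the step bound into a uniform gain in $f$, which is a contradiction.

We know of no other published proof for this particular iteration, but two standard techniques can be adapted to it.

The first is the general theory of feasible directions; see Zangwill (1969), Polak (1969), Lemma 10.2.6 of Bazaraa and Shetty (1979), or Proposition 2.2.1 of Bertsekas (1999). Even when written out for the present case, it needs a step length that is feasible uniformly along the subsequence. This calls for a feasibility estimate together with a bound on $\sigma$.

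The second is the analysis of Frank–Wolfe methods; see Lacoste-Julien (2016) and the survey by Bomze et al. (2021). It bounds the curvature, optimizes a trial step subject to feasibility, and sums the gains. Unlike our argument, it also yields rates.

The ingredients used below are classical. Comparing the next iterate with a trial point and passing to the limit is the basic idea of the feasible direction theory just cited. The map in (5), with $s=1$ and $\varphi(t)=\max\{t,0\}$, comes from the existence proof of Nash (1951), which Bomze names as the origin of his directions. Lan (2019) iterates a version of it with a step parameter. The sum $\sum_i r_i\varphi(r_i)$ governs the growth of $f$ under the dynamics of Brown and von Neumann (1950) and their generalizations; see Hofbauer (2000), and equation (12) of Bomze (2002). Homogenizing by a multiple of $\mathbf{e}\mathbf{e}^\top$ is standard for StQPs (Bomze et al., 2000). Our contribution is to combine these devices so that no uniform estimate remains to be proved.

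## 3. Convergence via Nash's map

We now prove Theorem 3 of Bomze (2002), using only Subsection 2.1.

THEOREM 1. *Let $A$ be symmetric, let $\varphi$ be a continuous weight function, and let $\mathbf{x}_0\in\Delta$. Then every accumulation point $\mathbf{x}$ of the iteration (4) is a KKT point of (1).*

*Proof.* The values $f(\mathbf{x}_\nu)$ are nondecreasing and a subsequence of them tends to $f(\mathbf{x})$, so none exceeds $f(\mathbf{x})$. Put $M=A-f(\mathbf{x})\,\mathbf{e}\mathbf{e}^\top$. Then $M\mathbf{x}=\mathbf{r}(\mathbf{x})$, and $\mathbf{y}^\top M\mathbf{y}=f(\mathbf{y})-f(\mathbf{x})$ for all $\mathbf{y}\in\Delta$.

For any $s>0$, the point

$$\mathbf{y}=\frac{\mathbf{x}_\nu+s\,\mathbf{z}(\mathbf{x}_\nu)}{1+s\,\sigma(\mathbf{x}_\nu)}=\mathbf{x}_\nu+\frac{s}{1+s\,\sigma(\mathbf{x}_\nu)}\,\mathbf{v}(\mathbf{x}_\nu) \tag{5}$$

lies in $\Delta$ by the first expression and on the search ray by the second. Hence $f(\mathbf{y})\leqslant f(\mathbf{x}_{\nu+1})\leqslant f(\mathbf{x})$, and therefore

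$$\big(\mathbf{x}_\nu+s\,\mathbf{z}(\mathbf{x}_\nu)\big)^\top M\,\big(\mathbf{x}_\nu+s\,\mathbf{z}(\mathbf{x}_\nu)\big)\leqslant0 . \tag{6}$$

Keep $s$ fixed and let $\mathbf{x}_\nu\to\mathbf{x}$ along a subsequence. By continuity, $\mathbf{z}(\mathbf{x}_\nu)$ tends to $\mathbf{z}=\mathbf{z}(\mathbf{x})$. Since $\mathbf{x}^\top M\mathbf{x}=0$, the limit of (6) is

$$2s\,\mathbf{z}^\top\mathbf{r}(\mathbf{x})+s^2\,\mathbf{z}^\top M\mathbf{z}\leqslant0 . \tag{7}$$

Dividing by $2s$ and letting $s\searrow0$, we obtain

$$\mathbf{z}^\top\mathbf{r}(\mathbf{x})=\sum_{i=1}^n\varphi\big(r_i(\mathbf{x})\big)\,r_i(\mathbf{x})\leqslant0 .$$

But $t\varphi(t)$ is zero for $t\leqslant0$ and positive for $t>0$. Thus $\mathbf{r}(\mathbf{x})\leqslant\mathbf{o}$, which is the KKT condition (2). □

*Remark 1.* The proof did not use the ascent property of $\mathbf{v}$, that is, Theorem 1 of Bomze (2002). That theorem follows from the same parametrization. At a KKT point we have $\mathbf{z}(\mathbf{x})=\mathbf{o}$, and hence $\mathbf{v}(\mathbf{x})=\mathbf{o}$. At any other $\mathbf{x}\in\Delta$, suppressing the argument $\mathbf{x}$, we have $\sigma>0$ and $\mathbf{z}^\top\mathbf{r}>0$. As $s$ runs through $(0,\infty)$, the feasible step $t=s/(1+s\sigma)$ runs through $(0,1/\sigma)$. The step $1/\sigma$ is feasible too, because $\Delta$ is closed. Finally, with $M$ formed at $\mathbf{x}$,

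$$f(\mathbf{x}+t\mathbf{v})-f(\mathbf{x})=\frac{2s\,\mathbf{z}^\top\mathbf{r}+s^2\,\mathbf{z}^\top M\mathbf{z}}{(1+s\sigma)^2},$$

which is positive for all small $s>0$.

## 4. Two complements

### 4.1. DISCONTINUOUS WEIGHT FUNCTIONS

Bomze's first example of a weight function is the truncated sign, with $\varphi(t)=1$ for $t>0$. His convergence theorem excludes it. The last step of our proof uses only the signs of the coordinates of $\mathbf{z}$, so this restriction is easy to remove.

PROPOSITION 2. *The conclusion of Theorem 1 holds for every weight function $\varphi$ such that, for all $0<a<b$,*

$$\sup_{0<t\leqslant b}\varphi(t)<\infty\qquad\text{and}\qquad\inf_{a\leqslant t\leqslant b}\varphi(t)>0 . \tag{8}$$

*In particular, it holds for every nondecreasing weight function.*

*Proof.* Inequality (6) was derived without continuity of $\varphi$. As $\mathbf{r}$ is bounded on $\Delta$, the first condition in (8) shows that the vectors $\mathbf{z}(\mathbf{x}_\nu)$ are bounded. Choose a subsequence along which $\mathbf{x}_\nu\to\mathbf{x}$ and $\mathbf{z}(\mathbf{x}_\nu)$ converges, say to $\mathbf{z}$. Then (7) holds for all $s>0$, and so $\mathbf{z}^\top\mathbf{r}(\mathbf{x})\leqslant0$.

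If $r_i(\mathbf{x})<0$, then $z_i(\mathbf{x}_\nu)$ eventually vanishes along the subsequence, so $z_i=0$. If $r_i(\mathbf{x})>0$, then $z_i>0$ by the second condition in (8). Hence all terms $z_ir_i(\mathbf{x})$ are nonnegative, and those with $r_i(\mathbf{x})>0$ are positive. Therefore $\mathbf{r}(\mathbf{x})\leqslant\mathbf{o}$. □

### 4.2. THE SPECTRAL D.C. DECOMPOSITION

Independently of the above, Theorem 6 of Bomze (2002) reduces to one identity, by the standard device of splitting a matrix into diagonal blocks. Let $P$ be the orthoprojector onto the span of the eigenvectors of $A$ with positive eigenvalues, and let $Q=I_n-P$. The spectral d.c. decomposition is $A=A_+-A_-$, where $A_+=PAP$ and $A_-=-QAQ$.

PROPOSITION 3. *Suppose that the symmetric matrix $B$ commutes with $A$, and that $B$ and $C=B-A$ are positive-semidefinite. Then $B-A_+=C-A_-$ is positive-semidefinite, so its quadratic form is nonnegative and convex.*

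*Proof.* Since $P$ is a polynomial in $A$, it commutes with $B$. Thus $PBQ=QBP=O$, and

$$B-A_+=PBP+QBQ-PAP=PCP+QBQ .$$

Both terms on the right are positive-semidefinite. □

## 5. Conclusion

For continuous weights, Bomze's convergence theorem follows from the single inequality (6), because Nash's map supplies a feasible point on the search ray for every $s>0$. The same inequality handles all weights satisfying (8). Like the original theorem, these results concern accumulation points. They do not assert that the whole sequence converges or that its accumulation points are local maximizers.
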